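\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bR{\mathbb{R}}
\def\cG{\mathcal{G}}\def\cE{\mathcal{E}}\def\cR{\mathcal{R}}\def\cB{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1)}}

\title{Sharp rates for the range of stationary optimality\\ in discounted risk-sensitive stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
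\maketitle

\begin{abstract}
We consider a Markov Decision Process with finitely many states and actions under the discounted entropic criterion. For each discount factor $\beta$, one stationary policy is known to be optimal on an interval of risk parameters adjacent to zero. We determine how the maximal length of this interval can degenerate as $\beta$ varies in a fixed model, without mixing or non-degeneracy assumptions. There is a finite subset of $[0,1]$ outside any neighbourhood of which the length is bounded away from zero. On each side of a point $\beta_0$ of this set, the length is either bounded away from zero or asymptotic to $C|\beta-\beta_0|^p$ with rational $p>0$, apart from one further possibility at $\beta_0=1$. This is the rate $C[(1-\beta)\ln\frac1{1-\beta}]^{1/m}$ with an integer $m\geq1$, which requires several recurrent classes. All these rates occur. Whenever the length degenerates at $\beta_0>0$, we also obtain the exact upper growth rate of the stage at which Bellman policies become stationary.
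\end{abstract}

\section{Introduction}
In a risk-sensitive Markov Decision Process (MDP), the cumulative reward $Z_\beta$, discounted with a factor $\beta\in(0,1)$, is evaluated through the entropic utility
\[
\tfrac1\gamma\ln\bE\big[e^{\gamma Z_\beta}\big],\qquad\gamma\neq0;
\]
see \cite{HM,Jaq76,CS}. Discounting reduces the risk parameter in force at stage $n$ to $\beta^n\gamma$, so optimal decisions generally depend on time. On finite state-action spaces this dependence eventually stops. By a theorem of Jaquette \cite{Jaq73,Jaq76}, recently given a new proof by B\"auerle, Pitera and Stettner \cite[Theorems 4.1 and 4.5]{BPS}, for each $\beta$ one stationary policy is optimal for all $\gamma$ in some interval $[-r,0]$, and similarly to the right of zero. Hence, for every $\gamma$, some optimal policy is \emph{ultimately stationary}.

This theorem treats one discount factor at a time. It does not quantify the largest admissible $r=r(\beta)$, although this number controls the \emph{turnpike}, the stage at which stationarity sets in. It is shown in \cite{BPS} that $-r$ is lower semicontinuous, and that it is analytic near points satisfying three regularity conditions. A finite partition of compact parameter rectangles is derived there under the assumption that $r$ stays away from zero, and an example shows that this assumption can fail. The turnpike for $\beta\to1$ is examined numerically.

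For the risk-neutral criterion, the dependence of optimal policies on $\beta$ is classical \cite{Bla,Sma}; see \cite{FH} for the related turnpikes of value iteration. In the risk-sensitive case, \cite{BPS24,PS} link the initial decisions for $\beta$ close to one with the averaged problem, under mixing. Jaquette \cite{Jaq72} proved that one stationary policy is moment optimal for all $\beta$ close to one. By \cite[Proposition 6.7]{BPS}, this identifies a common stationary tail, but not the range of $\gamma$ on which it is optimal. The difficulty is that the moment expansion is effectively a series in $\gamma/(1-\beta)$, whereas $r(\beta)$ can tend to zero much more slowly than $1-\beta$.

We make three contributions, each for an arbitrary fixed finite model. First, we prove a version of Jaquette's theorem that covers all discount factors at once and gives the exact order of $r(\beta)$ wherever it degenerates, see Theorem~\ref{th:main}. Finitely many intervals, each with a common stationary tail, cover $(0,1)$ up to finitely many points. The function $r$ can approach zero only at finitely many points $\beta_0\in[0,1]$. On a side of $\beta_0$ on which it does so, it is analytic and
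\[
r(\beta)\sim C|\beta-\beta_0|^{p}\qquad\text{or}\qquad \beta_0=1\ \text{ and }\ r(\beta)\sim C\Big[(1-\beta)\ln\tfrac1{1-\beta}\Big]^{1/m}.
\]
Here $p>0$ is rational, and $m$ is the order of the first long-run cumulant that distinguishes some pair of recurrent classes of the tail policy. The list cannot be shortened, since every $p$ and every $m$ occurs.

Second, we derive a turnpike bound and show that it is attained, for every $\gamma<0$, along a sequence of discount factors approaching any positive degeneracy point, see Theorem~\ref{th:turnpike}. In particular, the turnpike is always $O(\frac1{1-\beta}\ln\frac1{1-\beta})$ as $\beta\to1$. Third, we show that for rewards outside finitely many hyperplanes only $p=1$ and $m=1$ are possible at $\beta_0=1$, see Proposition~\ref{pr:generic}.

For $\beta_0<1$, the classical Newton--Puiseux theory would suffice. Most of the work concerns $\beta_0=1$, where analyticity is lost. There we write the moment generating function exactly as a finite sum of exponentials whose coefficients are determined by their asymptotic series. This uses Gevrey expansions, familiar from difference equations with a small step \cite{FS}, and the Watson--Nevanlinna uniqueness theorem \cite{Sok}. To study the zeros of such sums we adjoin exponentials one at a time and use Hardy fields. This idea is adapted from van den Dries \cite{vdD}; see also \cite{Kho}.

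Section~\ref{S:prelim} fixes the notation. Section~\ref{S:exp} establishes the exponential representation, and Section~\ref{S:zeros} analyses the zeros. The main results are proved in Section~\ref{S:main}, and Section~\ref{S:ex} contains the examples. Appendix~\ref{A:G} provides the facts on Gevrey expansions that we need.

\section{Preliminaries}\label{S:prelim}
We use the model of \cite{BPS}. The state space $E$ and the action space $U$ are finite, $\bP^a(x,y)$ are the transition probabilities, and $c\colon E\times U\to\bR$ is the reward. All constants may depend on these data. We write $\Pi$ for the set of all policies and identify the set $\Pi'$ of stationary policies with the decision rules $u\colon E\to U$. The criterion to be maximised is
\[
J_\gamma(x,\pi;\beta):=\tfrac1\gamma\ln\bE^\pi_x\big[e^{\gamma Z_\beta}\big],\qquad Z_\beta:=\textstyle\sum_{i\geq0}\beta^ic(X_i,a_i),
\]
with $J_0(x,\pi;\beta):=\bE_x^\pi[Z_\beta]$. Let $\Pi^*(\beta,\gamma)$ be the set of Markov policies that are optimal for every initial state, and put
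\[
r(\beta):=\sup\{r\geq 0:\text{ some }u\in\Pi'\text{ belongs to }\Pi^*(\beta,\gamma)\text{ for all }\gamma\in[-r,0]\}\in[0,\infty].
\]
Thus $-r(\beta)$ is the boundary denoted by $\gamma(\beta)$ in \cite{BPS}. We present the risk-averse case; see Remark~\ref{rem:scope} for $\gamma>0$. The letter $t$ denotes a running risk parameter. For $t<0$, let $W_x(\beta,t):=\inf_{\pi\in\Pi}\bE_x^\pi[e^{tZ_\beta}]$.

\begin{theorem}[{Bellman equation and Jaquette's theorem, \cite[Theorems 3.1 and 4.1]{BPS}}]\label{th:known}
For $\beta\in(0,1)$ and $t<0$ we have
\begin{equation}\label{eq:Bellman}
W_x(\beta,t)=\min_{a\in U}e^{tc(x,a)}\sum_{y\in E}\bP^a(x,y)W_y(\beta,\beta t),\qquad x\in E.
\end{equation}
For $\gamma<0$, a Markov policy whose $n$th rule attains the minimum at $t=\beta^n\gamma$, for every $n\geq0$, belongs to $\Pi^*(\beta,\gamma)$. Moreover, $r(\beta)>0$.
\end{theorem}

For $u\in\Pi'$, set $M^u_x(\beta,t):=\bE^u_x[e^{tZ_\beta}]$ and define the \emph{deviation functions}
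\[
f_{u,x,a}(\beta,t):=e^{tc(x,a)}\sum_{y\in E}\bP^a(x,y)M^u_y(\beta,\beta t)-M^u_x(\beta,t).
\]
They are holomorphic on $\{|\beta|<1\}\times\mathbb C$ and vanish if $t=0$ or $a=u(x)$. Let
\[
r_u(\beta):=\sup\{r\geq0: f_{u,x,a}(\beta,t)\geq0\text{ for all }x\in E,\ a\in U,\ t\in[-r,0]\}.
\]
The following is a form of the one-step comparison used in \cite[Section 4]{BPS}.

\begin{lemma}[One-step deviations]\label{lem:dev}
Fix $\beta\in(0,1)$.
\begin{enumerate}
\item[a)] Let $u\in\Pi'$, $\gamma<0$ and $\Gamma:=\{\beta^n\gamma:n\geq0\}$. Then all $f_{u,x,a}(\beta,\cdot)$ are non-negative on $\Gamma$ if and only if $u\in\Pi^*(\beta,t)$ for all $t\in\Gamma$, and this holds if and only if $u$ attains the minimum in \eqref{eq:Bellman} for all $t\in\Gamma$.
\item[b)] Some $u\in\Pi'$ has $r_u(\beta)>0$, and every such $u$ has $r_u(\beta)=r(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the deviation functions are non-negative on $\Gamma$. Iterating these inequalities gives, for $t\in\Gamma$ and $\pi\in\Pi$,
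\[
M^u_x(\beta,t)\leq\bE^\pi_x\Big[e^{t\sum_{i<n}\beta^ic(X_i,a_i)}M^u_{X_n}(\beta,\beta^nt)\Big]\longrightarrow\bE_x^\pi[e^{tZ_\beta}],
\]
so $u$ is optimal on $\Gamma$. If $u$ is optimal on $\Gamma$, then $M^u=W$ there. By \eqref{eq:Bellman}, the deviation functions are then non-negative and $u$ attains the minimum. Theorem~\ref{th:known} gives the remaining implication in a).

By a) and the continuity of $J_\gamma$ at $\gamma=0$, we have $r(\beta)=\max_ur_u(\beta)$. If $r_u(\beta)>0$, then $M^u(\beta,\cdot)=W(\beta,\cdot)$ on an interval. By analyticity, all such rules have the same deviation functions at this $\beta$, which proves b).
\end{proof}

We call $u$ a \emph{tail rule at} $\beta$ if $r_u(\beta)>0$. Such a rule is optimal for all $\gamma\leq0$ with $|\gamma|\leq r(\beta)$.

\section{Policy value functions under vanishing discount}\label{S:exp}
In this section we write $\beta=e^{-1/h}$, so that $h\sim1/(1-\beta)$ is the effective horizon.

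Let $\cG$ be the set of functions $g(h,t)$ that are holomorphic on some set $\{\re h>h_0\}\times\{|t|<\delta\}$, are real for real arguments, and satisfy on this set
\begin{equation}\label{eq:G}
\Big|g(h,t)-\sum_{j<n}\hat g_j(t)h^{-j}\Big|\leq C^{n+1}n!\,|h|^{-n},\qquad n\geq0,
\end{equation}
for a constant $C$ and holomorphic functions $\hat g_j$. Functions that agree after increasing $h_0$ and decreasing $\delta$ are identified. Proposition~\ref{pr:G} shows that $\cG$ is an algebra and that $g$ is determined by the coefficients $\hat g_j$.

Consider a finite Markov chain with transition matrix $P$ and reward vector $c$, and put $A(t):=\diag(e^{tc})P$. For a recurrent class $R$, let $\varrho_R(t)$ be the Perron root of the restriction of $A(t)$ to $R$, and define the real-analytic functions
\[
\lambda_R(t):=\tfrac1t\ln\varrho_R(t),\qquad S_R(t):=\int_0^t\lambda_R(s)\,ds .
\]
Thus $\lambda_R$ is the averaged risk-sensitive value of $R$, and $\lambda_R(0)$ is the mean reward under its invariant law. The derivatives of $\ln\varrho_R$ at zero are the long-run cumulants.

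\begin{proposition}[Exponential representation]\label{pr:rep}
For every state $x$ and every recurrent class $R$ there is $g\in\cG$ such that, for large $h$ and small $|t|$,
\[
\bE_x\big[e^{tZ_\beta};\ (X_n)\text{ enters }R\big]=g(h,t)\,e^{hS_R(t)}.
\]
\end{proposition}

\begin{proof}
The argument has four steps.

\step1 We reduce to a simple dominant eigenvalue. Let $d$ be the period of $R$, let $R_0$ be one of its cyclic subclasses, and let $T$ be the set of transient states. After summing over $R_0$, it suffices to treat
\[
F_x(t):=\bE_x\big[e^{tZ_\beta};\ X_{dn}\in R_0\text{ for all large }n\big].
\]
This vanishes outside $T\cup R_0$. As a vector on $T\cup R_0$ it satisfies
\begin{equation}\label{eq:F}
F(t)=Q(\beta,t)F(qt),\qquad q:=\beta^d,
\end{equation}
where $Q$ is the corresponding principal submatrix of $A(t)A(\beta t)\cdots A(\beta^{d-1}t)$. The matrix $Q(\beta,0)$ does not depend on $\beta$. It is block triangular, with a primitive stochastic block on $R_0$ and a block of spectral radius less than one on $T$. After a constant real change of coordinates, we may therefore assume that $F(0)=e_1$ and $Q(\beta,0)=\diag(1,Q_0)$, where $\|Q_0\|<1$ in the Euclidean operator norm.

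\step2 We solve \eqref{eq:F}. In the block notation of Step 1), put
\[
\kappa_t(v):=Q_{11}+Q_{12}v,\qquad\Psi_t(v):=\frac{Q_{21}+Q_{22}v}{\kappa_t(v)} .
\]
We have $Q(\beta,t)=Q(\beta,0)+O(|t|)$ uniformly for complex $|\beta|\leq2$. Hence there are $\delta>0$ and $\theta\in(\frac12,1)$ such that, for $|\beta|\leq2$ and $|t|\leq4\delta$, the map $\Psi_t$ is a $\theta$-contraction of the closed complex unit ball into itself, and $|\kappa_t-1|\leq\frac12$ on this ball. Let
\[
D_n:=\{\re h>2d\}\cup\{|h|>2dn\},\qquad n\geq1.
\]
For $h\in D_n$ we have $|\beta|<2$ and $|q|^j<2$ for $0\le j\leq n$. Starting from $v_0:=0$ and $\ell_0:=0$, define
\[
v_n(h,t):=\Psi_t\circ\Psi_{qt}\circ\dots\circ\Psi_{q^{n-1}t}(0),\qquad \ell_n(h,t):=\ln\kappa_t\big(v_{n-1}(h,qt)\big).
\]
These functions are holomorphic on $D_n\times\{|t|<2\delta\}$ and vanish at $t=0$. By the contraction property, they satisfy there
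\begin{equation}\label{eq:incr}
\|v_n-v_{n-1}\|+|\ell_n-\ell_{n-1}|\leq C\theta^n .
\end{equation}
By Proposition~\ref{pr:G}~c), the limit $\ell$ and the components of the limit $v$ belong to $\cG$. By construction,
\begin{equation}\label{eq:eig}
Q(\beta,t)\binom1{v(h,qt)}=e^{\ell(h,t)}\binom1{v(h,t)}.
\end{equation}
It follows that
\begin{equation}\label{eq:prod}
F(t)=e^{hL(h,t)}\binom1{v(h,t)},\qquad\text{where}\quad L(h,t):=\frac1h\sum_{j\geq0}\ell(h,q^jt).
\end{equation}
Indeed, for fixed real $h$, both sides solve \eqref{eq:F} and tend to $e_1$ as $t\to0$. Since $\|Q(\beta,t)\|\leq1+C|t|$, the products $Q(\beta,t)\cdots Q(\beta,q^nt)$ are bounded. Iterating \eqref{eq:F} shows that the difference of the two sides is zero.

\step3 We prove that $L\in\cG$. Expand $\ell_n-\ell_{n-1}=\sum_{m\geq1}a_{n,m}(h)t^m$. By \eqref{eq:incr}, we have $|a_{n,m}|\leq C\theta^n(2\delta)^{-m}$ on $D_n$. Summing over $j$ in \eqref{eq:prod} gives
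\begin{equation}\label{eq:L}
L(h,t)=\sum_{n,m\geq1}a_{n,m}(h)\,t^m\chi_m(h),\qquad\chi_m(h):=\frac1{h(1-e^{-dm/h})}.
\end{equation}
We claim that $|\chi_m|\leq4$ on $D_m$. If $|h|\geq dm$, this follows from $|1-e^{-z}|\geq|z|/4$ for $|z|\leq1$. If $|h|<dm$, then $\re h>1$, so $\re(dm/h)=dm\re h/|h|^2\geq1/|h|$ and
\[
|1-e^{-dm/h}|\geq1-e^{-1/|h|}\geq\frac1{2|h|}.
\]
Thus the $(n,m)$th term of \eqref{eq:L} is holomorphic on $D_{n+m}\times\{|t|<\delta\}$ and bounded there by $4C\theta^{n+m}$. Grouping the terms by the value of $n+m$ and applying Proposition~\ref{pr:G}~c) with a slightly larger $\theta$, we get $L\in\cG$.

\step4 We identify the leading coefficient. Letting $h\to\infty$ in \eqref{eq:L} gives $\hat L_0(0)=0$ and $t\hat L_0'(t)=\hat\ell_0(t)/d$. By \eqref{eq:eig}, $e^{\hat\ell_0(t)}$ is an eigenvalue of $Q(1,t)$. So is $\varrho_R(t)^d$, being an eigenvalue of the diagonal block of $A(t)^d$ on $R_0$. Both are continuous in $t$ and equal to the simple eigenvalue $1$ at $t=0$, so they coincide near zero. Hence $\hat L_0=S_R$. Now $e^{hL}=e^{hS_R}e^{h(L-\hat L_0)}$, and the last factor belongs to $\cG$ by Proposition~\ref{pr:G}~a). The claim follows from \eqref{eq:prod}.
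\end{proof}

\begin{corollary}\label{cor:rep}
For all $u,x,a$ we have $f_{u,x,a}(e^{-1/h},t)=\sum_Rg_R(h,t)e^{hS_R(t)}$ with $g_R\in\cG$, where $R$ runs over the recurrent classes of the chain controlled by $u$.
\end{corollary}

\begin{proof}
Add to this chain a transient state $x'$ with reward $c(x,a)$ and transition law $\bP^a(x,\cdot)$. The recurrent classes do not change, and $f_{u,x,a}=M_{x'}^u-M_x^u$. Now apply Proposition~\ref{pr:rep}.
\end{proof}

\section{Zeros of the deviation functions}\label{S:zeros}
Let $\cG[h]$ be the ring generated by $\cG$ and $h$. Let $\cE$ be the ring of finite sums
\begin{equation}\label{eq:E}
f(h,t)=\sum_ig_i(h,t)\,e^{hS_i(t)},
\end{equation}
considered for large real $h$ and small real $t$, where $g_i\in\cG[h]$ and the $S_i$ are real analytic near zero with $S_i(0)=0$. We always merge terms so that the $S_i$ are distinct and the $g_i$ are non-zero. The ring $\cE$ is closed under $\partial_h$ and $\partial_t$. It has no zero divisors, as its elements are analytic. Since $S_i(0)=0$, the Taylor coefficients of $f$ at $t=0$ belong to $\cG[h]$.

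\begin{lemma}\label{lem:away}
If the sum \eqref{eq:E} is non-empty, then there is $\delta>0$ such that, for every $\delta'\in(0,\delta)$ and all sufficiently large $h$, the function $f(h,\cdot)$ has no zeros with $\delta'\leq|t|\leq\delta$.
\end{lemma}

\begin{proof}
By Proposition~\ref{pr:G}~b), we have $g_i=h^{n_i}(\phi_i(t)+o(1))$ uniformly, with $\phi_i\not\equiv0$ analytic. Choose $\delta$ so that no $\phi_i$ and no $S_i-S_j$, $i\neq j$, vanishes for $0<|t|\leq\delta$. On each of the intervals $[-\delta,-\delta']$ and $[\delta',\delta]$, the term with the largest $S_i$ dominates uniformly.
\end{proof}

Recall that a \emph{Hardy field} is a field of germs at $+\infty$ of differentiable real functions which is closed under differentiation. Each non-zero element has no zeros for large arguments and has a limit in $[-\infty,\infty]$. If $H$ is a Hardy field and $\phi\in H$, then $H$ and $e^\phi$ generate a Hardy field. See \cite{Ros} for these facts.

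\begin{proposition}[Finiteness of the zero set]\label{pr:curves}
For every non-zero $f\in\cE$ there are $\delta>0$ and $h_0$ such that the zero set of $f$ in $(h_0,\infty)\times[-\delta,\delta]$ is a finite, possibly empty, disjoint union of graphs of analytic functions $z\colon(h_0,\infty)\to\bR$ tending to zero. For each such \emph{zero curve} $z$, the germs $g|_z:=g(\cdot,z(\cdot))$, $g\in\cE$, lie in one Hardy field.
\end{proposition}

\begin{proof}
Call a ring $\cR$ with $\cG[h]\subset\cR\subset\cE$ \emph{tame} if it is closed under $\partial_h$ and $\partial_t$ and the first assertion holds for its non-zero elements. By Lemma~\ref{lem:away}, zero curves automatically tend to zero, and $\delta$ can always be decreased at the cost of increasing $h_0$. Every $f\in\cE$ lies in a ring obtained from $\cG[h]$ by adjoining finitely many exponentials $e^{hS}$, so the following four steps suffice.

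\step1 The ring $\cG[h]$ is tame. By Proposition~\ref{pr:G}~b) and d), we need only consider a monic polynomial in $t$ whose coefficients belong to $\cG$ and do not depend on $t$. Replace it by its square-free part over the fraction field of such coefficients. Non-zero elements of this field are asymptotic to non-zero multiples of powers of $h$. Hence, for large $h$, the roots are unchanged and the discriminant does not vanish. The real roots are then simple, constant in number, and analytic in $h$.

\step2 Let $\cR$ be tame and let $z$ be a zero curve of a non-zero $f\in\cR$. We show that the second assertion holds for $z$. For non-zero $g\in\cR$, both $z$ and the zero curves of $g$ are among the disjoint zero curves of $fg$. Hence $g|_z$ is either eventually zero or eventually without zeros. The germs $g|_z$, $g\in\cR$, therefore generate a field $H$.

Since $f$ is analytic and non-zero, there is a least $j\geq1$ such that $(\partial_t^jf)|_z$ is not the zero germ. Differentiating $(\partial_t^{j-1}f)|_z=0$ gives
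\[
z'=-(\partial_h\partial_t^{j-1}f)|_z\big/(\partial_t^jf)|_z\in H .
\]
By the chain rule, $H$ is a Hardy field. It contains all germs $hS(z(h))$, and adjoining their exponentials gives the required field.

\step3 Let $\cR$ be tame, $y:=e^{hS}$, and let $f\in\cR[y]$ be non-zero. We find a non-zero $g\in\cR$ such that, outside $\{g=0\}$, the zero set of $f$ is locally an analytic graph over the $h$-axis.

Let $K$ be the fraction field of $\cR$. If $y$ is algebraic over $K$, then $f$ is invertible in $K[y]$. It therefore divides a non-zero $g\in\cR$ in $\cR[y]$ and has no zeros outside $\{g=0\}$. Otherwise, $K[y]$ is a polynomial ring. Let $\tilde f$ be the product of the distinct monic irreducible factors of $f$ other than $y$.

We claim that $\tilde f$ and $\partial_t\tilde f$ are coprime. If not, one of these factors, say $\phi=y^n+\dots+\phi_0$ with $n\geq1$ and $\phi_0\neq0$, divides $\partial_t\phi$. Since $\partial_t$ does not increase the degree in $y$, comparing leading coefficients gives $\partial_t\phi=nhS'\phi$. Comparing constant coefficients gives $\partial_t\phi_0=nhS'\phi_0$. Thus $y^n/\phi_0$ does not depend on $t$. Letting $t\to0$, we see that it equals the ratio of the first non-zero Taylor coefficients of the denominator and the numerator of $\phi_0$. These belong to $\cG[h]$. Hence $y^n\in K$, a contradiction.

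Consequently, there are $B_1,\dots,B_4\in K[y]$ and $k\geq1$ such that
\[
B_1\tilde f+B_2\partial_t\tilde f=1,\qquad f=B_3\tilde f,\qquad(y\tilde f)^k=B_4f .
\]
Let $g\in\cR$ be a common denominator of the coefficients of $\tilde f,B_1,\dots,B_4$. Where $g\neq0$, the functions $f$ and $\tilde f$ have the same zeros, and $\partial_t\tilde f\neq0$ at these zeros. The implicit function theorem completes this step.

\step4 We show that $\cR[y]$ is tame. It is clearly closed under both derivations. Take $f$ and $g$ as in Step 3), and let $z$ be one of the finitely many zero curves of $g$. By Step 2), there is $j\geq0$ such that, for large $h$, we have $(\partial_t^if)|_z=0$ for $i<j$, while $(\partial_t^jf)|_z$ has no zeros. Near each point of the graph of $z$, the function $f$ is thus $(t-z(h))^j$ times a non-vanishing function.

Together with Step 3), this shows that the zero set of $f$ in $(h_0,\infty)\times[-\delta,\delta]$ is an analytic graph near each of its points, for suitable $h_0$ and $\delta$. The set is relatively closed, and it avoids $t=\pm\delta$ by Lemma~\ref{lem:away}. If it is non-empty, its projection to $(h_0,\infty)$ is a proper local homeomorphism, that is, a finite covering of an interval. It is therefore a finite disjoint union of graphs.
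\end{proof}

Below, $\ord S$ denotes the order of vanishing of $S$ at zero.

\begin{proposition}[Rates of the zero curves]\label{pr:rates}
Let $z\not\equiv0$ be a zero curve of \eqref{eq:E}. Then, for some $C>0$, either $|z(h)|\sim Ch^{-p}$ with rational $p>0$, or $|z(h)|\sim C(\ln h/h)^{1/m}$, where $m=\ord(S_i-S_j)$ for some $i\neq j$.
\end{proposition}

\begin{proof}
The germs $h$ and $z$ lie in one Hardy field. Replacing $t$ by $-t$ if necessary, we may assume that $z>0$. For rational $p$, the function $h^pz$ has a limit in $[0,\infty]$, because one of its powers lies in this field. Suppose that the first alternative fails. Then
\begin{equation}\label{eq:incomp}
h^pz(h)\to0\quad\text{or}\quad h^pz(h)\to\infty,\qquad\text{for every }p\in\mathbb Q.
\end{equation}

\step1 We group the terms. Let $\mu$ be the least positive integer with $hz^\mu\to0$, with $\mu:=\infty$ if there is none, and let $\nu:=1/\mu$. Put $i$ and $j$ in the same group if $\ord(S_i-S_j)\geq\mu$; for $\mu=\infty$ the groups are singletons. Choose one exponent $S_I$ from each group $I$, and write
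\[
f=\sum_IG_Ie^{hS_I},\qquad G_I:=\sum_{i\in I}g_ie^{h(S_i-S_I)}.
\]
Each $G_I$ is a non-zero element of $\cE$, by Lemma~\ref{lem:away}.

\step2 We show that $G_I|_z\sim C_Ih^{a_I}z^{b_I}$ with $C_I\neq0$ and rational $a_I,b_I$. Consider $\Theta(h,\zeta):=G_I(h,h^{-\nu}\zeta)$ for real $h$ and for $\zeta$ in a small complex disc. If $\mu<\infty$, then $h(S_i-S_I)(h^{-\nu}\zeta)$ is a convergent power series in $(h^{-\nu},\zeta)$. By \eqref{eq:G}, the function $\Theta$ then has an asymptotic expansion in decreasing integer powers of $h^\nu$, uniformly in $\zeta$ and with holomorphic coefficients. If $\mu=\infty$, the same holds with powers of $h$.

The $j$th Taylor coefficient $\vartheta_j(h)$ of $\Theta$ at $\zeta=0$ is $h^{-j\nu}$ times an element of $\cG[h]$. By Proposition~\ref{pr:G}~b), it is either zero or asymptotic to a non-zero multiple of a rational power of $h$. Not all $\vartheta_j$ are zero, so by Cauchy's estimate the expansion of $\Theta$ is non-zero. Thus $h^{-a}\Theta\to\Theta_0\not\equiv0$ uniformly, for some $a\in\mathbb Q$. With $l:=\ord\Theta_0$ and some $C\neq0$, we obtain
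\[
\Theta(h,\zeta)=\sum_{j<l}\vartheta_j(h)\zeta^j+h^a\zeta^l\,(C+o(1)),\qquad h\to\infty,\ \zeta\to0 .
\]
Substitute $\zeta=h^\nu z$, which tends to zero. By \eqref{eq:incomp}, the modulus of the ratio of any two non-zero terms on the right tends to $0$ or $\infty$. Hence one term dominates, as claimed.

\step3 The non-zero germs $(G_Ie^{hS_I})|_z$ lie in one Hardy field and sum to zero. So two of them, say those of $I\neq I'$, have a ratio with a finite non-zero limit. Taking logarithms and using Step 2), we find $a,b\in\mathbb Q$ with
\[
h(S_I-S_{I'})(z)=a\ln h+b\ln z+O(1).
\]
Write $(S_I-S_{I'})(t)\sim\kappa t^m$ with $\kappa\neq0$. As $m<\mu$, \eqref{eq:incomp} gives $Y:=hz^m\to\infty$. The last display becomes
\[
\kappa Y(1+o(1))=(a-b/m)\ln h+(b/m)\ln Y+O(1).
\]
Since $\ln Y=o(Y)$, we conclude that $Y$ is asymptotic to a positive multiple of $\ln h$. This is the second alternative.
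\end{proof}

\section{Small risk aversion and ultimate stationarity across discount factors}\label{S:main}
We can now describe the range of stationary optimality. No assumption is made on the transition probabilities or the rewards.

\begin{theorem}[Range of stationary optimality]\label{th:main}
Consider a finite MDP.
\begin{enumerate}
\item[a)] Fix $\beta_0\in[0,1]$ and a side from which it can be approached within $(0,1)$. There are an open interval $I$ on this side with endpoint $\beta_0$, and $u\in\Pi'$, such that $u\in\Pi^*(\beta,\gamma)$ whenever $\beta\in I$, $\gamma\leq0$ and $|\gamma|\leq r(\beta)$, and exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\inf_{\beta\in I}r(\beta)>0$;
\item[(ii)] $r(\beta)\sim C|\beta-\beta_0|^p$ as $\beta\to\beta_0$ in $I$, with $C>0$ and rational $p>0$;
\item[(iii)] $\beta_0=1$ and $r(\beta)\sim C\big[(1-\beta)\ln\frac1{1-\beta}\big]^{1/m}$ as $\beta\to1$, with $C>0$ and $m=1+\ord(\lambda_R-\lambda_{R'})<\infty$ for two recurrent classes $R,R'$ of $u$.
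\end{enumerate}
In cases (ii) and (iii), the function $r$ is finite and real analytic on $I$.
\item[b)] The set $\cB$ of points at which (ii) or (iii) occurs on some side is finite. There are $C_*>0$ and $p_*\geq0$ such that
\begin{equation}\label{eq:global}
r(\beta)\geq C_*\dist(\beta,\cB)^{p_*},\qquad\beta\in(0,1),
\end{equation}
where $\dist(\beta,\emptyset):=1$. Moreover, $(0,1)$ is a finite union of points and intervals, each of which has a common tail rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Part a). Put $h:=1/|\beta-\beta_0|$ if $\beta_0<1$, and $h:=1/\ln(1/\beta)$ if $\beta_0=1$. In the variables $(h,t)$, all deviation functions belong to $\cE$. For $\beta_0=1$ this is Corollary~\ref{cor:rep}. For $\beta_0<1$ they are convergent power series in $(1/h,t)$, so they belong to $\cG$ and the sum \eqref{eq:E} has at most one term.

Apply Proposition~\ref{pr:curves} to the product of $t$ and of all deviation functions that are not identically zero. Let $I$ correspond to $h>h_0$, and let $0=z_0>z_1>\dots>z_n>-\delta$ be the non-positive zero curves. With $z_{n+1}:=-\delta$, every deviation function has a constant sign on each of the connected bands
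\[
V_j:=\{(h,t):h>h_0,\ z_{j+1}(h)<t<z_j(h)\},\qquad j=0,\dots,n .
\]
Let $u$ be a tail rule at one point of $I$. Its deviation functions are then non-negative on $V_0$. Hence $u$ is a tail rule at every point of $I$, and $r=r_u$ on $I$ by Lemma~\ref{lem:dev}.

If the deviation functions of $u$ are non-negative on all bands, then $r\geq\delta$ on $I$ and (i) holds. Otherwise, let $j\geq1$ be the least index such that some $f_{u,x,a}$ is negative on $V_j$. Then $r=-z_j$ on $I$, and by continuity $z_j$ is a zero curve of this $f_{u,x,a}$. Apply Proposition~\ref{pr:rates} to $f_{u,x,a}$. The first alternative gives (ii). The second requires two distinct exponents, and hence $\beta_0=1$. It gives (iii), since $\ord(S_R-S_{R'})=1+\ord(\lambda_R-\lambda_{R'})$.

Part b). By a), every $\beta_0\in[0,1]$ has a neighbourhood that contains no other point of $\cB$ and has a common tail rule on each side of $\beta_0$. On a smaller neighbourhood, $r$ is bounded below by a positive multiple of a power of $|\beta-\beta_0|$. If $\beta_0\notin\cB$, it is bounded below by a positive constant. All claims follow from the compactness of $[0,1]$.
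\end{proof}

For $\gamma<0$, define the \emph{turnpike} $N(\beta,\gamma)$ as the least $N\geq0$ such that one decision rule attains the minimum in \eqref{eq:Bellman} at $t=\beta^n\gamma$ for all $n\geq N$. By Theorem~\ref{th:known}, some optimal policy is stationary from stage $N(\beta,\gamma)$ onwards. The turnpike of \cite{BPS} is the earliest stage with the latter property. It can be smaller than $N(\beta,\gamma)$ only because decisions in states that cannot be visited at a given stage are irrelevant.

\begin{theorem}[Sharp turnpike bound]\label{th:turnpike}
For all $\beta\in(0,1)$ and $\gamma<0$ we have
\begin{equation}\label{eq:N}
N(\beta,\gamma)\leq\left\lceil\frac{\ln^+(|\gamma|/r(\beta))}{\ln(1/\beta)}\right\rceil .
\end{equation}
If $\beta_0>0$ and case (ii) or (iii) of Theorem~\ref{th:main} occurs, then for every $\gamma<0$ equality holds along a sequence $\beta\to\beta_0$ in $I$. Consequently, with $\Lambda:=\ln(1/|\beta-\beta_0|)$ and limits taken as $\beta\to\beta_0$ in $I$,
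\begin{align*}
\limsup\ N(\beta,\gamma)/\Lambda&=p/\ln(1/\beta_0)&&\text{in case (ii), }0<\beta_0<1,\\
\limsup\ \big[(1-\beta)N(\beta,\gamma)-p\Lambda\big]&=\ln(|\gamma|/C)&&\text{in case (ii), }\beta_0=1,\\
\limsup\ \big[(1-\beta)N(\beta,\gamma)-\tfrac1m(\Lambda-\ln\Lambda)\big]&=\ln(|\gamma|/C)&&\text{in case (iii).}
\end{align*}
In case (i) with $\beta_0=1$, the product $(1-\beta)N(\beta,\gamma)$ is bounded on $I$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dev}, a tail rule attains the minimum at every stage $n$ with $\beta^n|\gamma|\leq r(\beta)$. This gives \eqref{eq:N}.

For the equality, use the notation of the previous proof. Choose a continuous function $\zeta$ on $I$ such that $r(\beta)<\zeta(\beta)<r(\beta)/\beta$ and the graph of $-\zeta$ lies in $V_j$. Then $f_{u,x,a}(\beta,-\zeta(\beta))<0$. The continuous function $\ln(|\gamma|/\zeta(\beta))/\ln(1/\beta)$ tends to infinity as $\beta\to\beta_0$. It therefore takes positive integer values $n$ along a sequence $\beta\to\beta_0$. For such $\beta$ we have $\beta^n\gamma=-\zeta(\beta)$, and the right-hand side of \eqref{eq:N} equals $n+1$.

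Suppose that a rule $u'$ attains the minimum at all stages $i\geq n$. Then $M^{u'}=W=M^u$ at the points $\beta^i\gamma$, $i>n$. These points accumulate at zero, so $M^{u'}(\beta,\cdot)\equiv M^u(\beta,\cdot)$. Hence $f_{u',x,a}(\beta,\beta^n\gamma)=f_{u,x,a}(\beta,\beta^n\gamma)<0$, contrary to Lemma~\ref{lem:dev}~a). Thus $N(\beta,\gamma)=n+1$.

The remaining claims follow by inserting the rates of Theorem~\ref{th:main} into \eqref{eq:N} and using $(1-\beta)/\ln(1/\beta)=1+O(1-\beta)$.
\end{proof}

The non-degeneracy assumption of \cite[Proposition 4.8]{BPS} can therefore fail only at finitely many discount factors. Away from them, finitely many policies always suffice.

\begin{corollary}[Finitely many optimal policies]
Let $K\subset[0,1)$ be compact with $K\cap\cB\subset\{0\}$, and let $\gamma_0>0$. There is a finite set of ultimately stationary policies that contains an optimal policy for every $\beta\in K\setminus\{0\}$ and $\gamma\in[-\gamma_0,0]$.
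\end{corollary}

\begin{proof}
By \eqref{eq:global}, we have $r(\beta)\geq C\beta^{p_*}$ on $K\setminus\{0\}$. Hence \eqref{eq:N} is bounded by some $N_0$ on the given parameter set. Take all Markov policies that are stationary from stage $N_0$ onwards.
\end{proof}

Case (i) at $\beta_0=1$ is a Blackwell property in the original sense: one stationary policy is optimal on a whole rectangle $(\beta_1,1)\times[-\gamma_1,0]$. We next determine which cases remain possible for typical rewards.

\begin{proposition}[Generic rewards]\label{pr:generic}
Fix the transition probabilities and take $\beta_0=1$. For all $c\in\bR^{E\times U}$ outside a finite union of hyperplanes, case (ii) can occur only with $p=1$, and case (iii) only with $m=1$. For such $c$, case (i) holds whenever the tail rule has a single recurrent class.
\end{proposition}

\begin{proof}
Fix $u$, $x$ and $a\neq u(x)$, and write $f:=f_{u,x,a}=\sum_Rg_Re^{hS_R}$ as in the proof of Corollary~\ref{cor:rep}. Let $\alpha_R$ and $\alpha_R-\Delta_R$ be the probabilities of entering $R$ from $x$ with and without the deviation, respectively. Then $\sum_R\alpha_R=1$, $\sum_R\Delta_R=0$ and $g_R(h,0)=\Delta_R$. Hence
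\[
g_R(h,t)=\Delta_R+t\,(b_R+o(1)),\qquad h\to\infty,\ t\to0,
\]
where $b_R:=\lim_{h\to\infty}\partial_tg_R(h,0)$. Differentiating the identity of Proposition~\ref{pr:rep} at $t=0$ shows that $b_R$ is a linear form in $c$, in which $c(x,a)$ has coefficient $\alpha_R$. The $\lambda_R(0)$ are linearly independent linear forms in $c$, as the classes are disjoint. So, outside finitely many hyperplanes and for all $u,x,a$ as above:
\begin{itemize}
\item the numbers $\lambda_R(0)$ are distinct, and $\sum_R\Delta_R\lambda_R(0)\neq0$ unless all $\Delta_R$ vanish;
\item $\sum_Rb_R\neq0$, and $b_R\neq0$ whenever $\alpha_R>0$.
\end{itemize}
The first condition forces $m=1$. If $\alpha_R=\Delta_R=0$, then $g_R=0$. Every other $g_R$ is asymptotic to a non-zero multiple of $1$ or of $t$. If there is only one class, then $f$ has no zero curve other than $t=0$, which proves the last claim.

Now let $|t|\sim Ch^{-p}$. If $p<1$, the exponents $hS_R(t)$ differ by amounts of order $h^{1-p}$, so one term dominates and $f\neq0$. If $p>1$, then $ht\to0$ and
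\[
f=\sum_R\Delta_R\big(e^{hS_R(t)}-1\big)+t\Big(\sum_Rb_R+o(1)\Big).
\]
This is asymptotic to $ht\sum_R\Delta_R\lambda_R(0)$ if some $\Delta_R\neq0$, and to $t\sum_Rb_R$ otherwise. Again $f\neq0$. Hence a zero curve with a power rate must have $p=1$.
\end{proof}

\begin{remark}[Risk-seeking case and scope]\label{rem:scope}
Sections~\ref{S:exp} and \ref{S:zeros} cover both signs of $t$. All results therefore hold for $\gamma>0$ as well, after replacing minima by maxima in the definition of $W$ and in \eqref{eq:Bellman}, and reversing the signs of the deviation functions. The set $\cB$ may be different. In case (i) at $\beta_0=1$, we do not claim that $r(\beta)$ converges.
\end{remark}

\section{Examples}\label{S:ex}
We show that every rate in Theorem~\ref{th:main} occurs. In each example, a choice between two actions $a$ and $b$ is made in a single state, which is never revisited. We specify losses, that is, negated rewards, and put $s:=-\gamma$. Let $L_a(s)$ and $L_b(s)$ be the moment generating functions of the discounted loss from the decision state. Then $r(\beta)$ is the first point of $(0,\infty)$ at which $L_a-L_b$ changes sign.

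Multiplying all rewards by a positive constant divides $r$ by this constant, so any $C>0$ can be obtained. One can also add a waiting state that is left for the decision state with probability $\frac12$ at each step. This does not change $r$. The decision state can then be visited at every stage, so $N(\beta,\gamma)$ is also the earliest stage from which an optimal policy can be stationary.

\begin{example}[All power rates]
Fix $\beta_0\in[0,1]$, an integer $n\geq1$ and an even integer $j\geq2$. Expand
\[
\psi(s):=(e^{s\beta}-1)^{n+1}-\big(e^{s\beta(\beta-\beta_0)^j}-1\big)=\sum_i\alpha_ie^{sq_i(\beta)},
\]
where the constants $\alpha_i$ sum to zero and the $q_i$ are polynomials with $q_i(0)=0$. Each $q_i(\beta)$ is the discounted loss along a finite deterministic path entered at time one. Let all paths end in one absorbing state with zero loss. Let actions $a$ and $b$ select path $i$ with probabilities proportional to $\alpha_i^+$ and $\alpha_i^-$, respectively. Then $L_a-L_b$ is a positive multiple of $\psi$.

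The ratio of the two terms in the definition of $\psi$ is $(s\beta)^n|\beta-\beta_0|^{-j}(1+O(s\beta))$ for small $s\beta$, uniformly in $\beta\ne\beta_0$. Hence
\[
r(\beta)\sim\beta^{-1}|\beta-\beta_0|^{j/n},\qquad\beta\to\beta_0 .
\]
This gives $p=j/n$ if $\beta_0>0$, and $p=j/n-1$ if $\beta_0=0$ and $j>n$. Thus every rational $p>0$ occurs at every $\beta_0$, in a model with a single recurrent class.
\end{example}

\begin{example}[All logarithmic rates]
Fix $m\geq1$. Let $\xi$ and $\xi'$ take a value $i\in\{0,\dots,m\}$ with probability $2^{1-m}\binom mi$, where $m-i$ is even for $\xi$ and odd for $\xi'$. Then $\bE[e^{s\xi}]-\bE[e^{s\xi'}]=2^{1-m}(e^s-1)^m$. Let $R$ and $R'$ be two recurrent classes in which the losses are independent copies of $\xi$ and of $\xi'$, respectively.

Each action selects one of two paths with equal probabilities. A path prescribes the losses at times one and two, and the class entered at time three:
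\[
a:\quad(1,-1,R)\ \text{ or }\ (0,0,R'),\qquad\qquad b:\quad(0,0,R)\ \text{ or }\ (1,0,R').
\]
With $\Phi_R:=\prod_{n\geq3}\bE[e^{s\beta^n\xi}]$ and $\Phi_{R'}:=\prod_{n\geq3}\bE[e^{s\beta^n\xi'}]$, we get
\[
2(L_a-L_b)=\big(e^{s\beta(1-\beta)}-1\big)\Phi_R-\big(e^{s\beta}-1\big)\Phi_{R'} .
\]
For small $s>0$, uniformly in $\beta$, the logarithm of the ratio of the two terms is
\[
\frac{2^{1-m}\beta^{3m}s^m}{1-\beta^m}\,(1+O(s))-\ln\frac1{1-\beta}+O(s).
\]
Therefore $r(\beta)\sim\big[m2^{m-1}(1-\beta)\ln\frac1{1-\beta}\big]^{1/m}$ as $\beta\to1$.
\end{example}

\begin{example}[A logarithmic rate with four states]
Take three absorbing states with losses $1$, $0$ and $-1$ per step. Both actions lead to the first of them with probability $\frac12$. Otherwise, the free action $b$ leads to the second, while action $a$, which costs one unit, leads to the third. With $H:=\beta/(1-\beta)$,
\[
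2(L_a-L_b)=(e^s-1)e^{sH}+e^{s-sH}-1 .
\]
This function is strictly convex for $s\geq0$, vanishes at zero with slope $2-H$, and tends to infinity. For $H>2$ it thus has one positive zero. For fixed $\eta\in(0,1)$ and large $H$, it is negative at $s=(1-\eta)\ln H/H$ and positive at $s=(1+\eta)\ln H/H$. Hence $r(\beta)\sim(1-\beta)\ln\frac1{1-\beta}$.
\end{example}

\appendix
\section{Selected properties of Gevrey expansions}\label{A:G}
The following facts are standard in the theory of Borel summation; part b) is the Watson--Nevanlinna uniqueness theorem, see \cite{Sok}. We include proofs because we need them on a half-plane and with a parameter.

\begin{proposition}\label{pr:G}
The class $\cG$ has the following properties.
\begin{enumerate}
\item[a)] It is an algebra. If $g\in\cG$, then $\partial_tg$, $\partial_hg$, $e^g$, $h(g-\hat g_0)$ and $g(\cdot,0)$ belong to $\cG$.
\item[b)] Every non-zero element of $\cG[h]$ equals $h^ng$ with $n\in\mathbb Z$, $g\in\cG$ and $\hat g_0\not\equiv0$. If it does not depend on $t$, it is therefore asymptotic to $Ch^n$ with $C\neq0$.
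\item[c)] For $n\geq1$, let $\phi_n$ be holomorphic on $(\{\re h>h_0\}\cup\{|h|>h_0n\})\times\{|t|<\delta\}$, real for real arguments, and bounded by $C\theta^n$, where $\theta<1$. Then $\sum_n\phi_n\in\cG$. In particular, real convergent power series in $(1/h,t)$ belong to $\cG$.
\item[d)] Let $g\in\cG$ and $\hat g_0\not\equiv0$. For some $\delta>0$ and all large $h$, the zeros of $g(h,\cdot)$ in $|t|\leq\delta$ are the roots of a monic polynomial whose coefficients belong to $\cG$ and do not depend on $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part a). Let $T_ng:=\sum_{j<n}\hat g_jh^{-j}$ and $\rho_n(g):=\sup|h|^n|g-T_ng|$. Note that $|\hat g_n|\leq\rho_n(g)$. The identity
\[
fg-T_n(fg)=\sum_{j<n}\hat f_jh^{-j}(g-T_{n-j}g)+(f-T_nf)g
\]
gives $\rho_n(fg)\leq\sum_{j\leq n}\rho_j(f)\rho_{n-j}(g)$. Hence $\|g\|_\eta:=\sum_n\rho_n(g)\eta^n/n!$ is a submultiplicative norm. It is complete, since absolutely convergent series can be summed coefficientwise. Condition \eqref{eq:G} says that $\|g\|_\eta<\infty$ for small $\eta>0$, and then $\|g\|_\eta\to\sup|g|$ as $\eta\to0$. Thus $\cG$ is an algebra, and $g$ can be substituted into any real power series whose radius of convergence exceeds $\sup|g|$. This covers $e^g$.

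The claims on derivatives follow by applying Cauchy's estimates to $g-T_ng$, on discs of radius $\delta/2$ in $t$ and of radius one in $h$. Finally, $\rho_n(h(g-\hat g_0))=\rho_{n+1}(g)$, and the claim on $g(\cdot,0)$ is immediate.

Part b). Since $1/h\in\cG$, in view of a) it suffices to show that $g\in\cG$ is zero if all $\hat g_j$ are zero. In this case, taking $n=\lfloor|h|/(eC)\rfloor$ in \eqref{eq:G} gives $|g|\leq eC\exp(-|h|/(eC))$. A bounded holomorphic function $\phi\not\equiv0$ on $\{\re h>h_0\}$ satisfies $\int_\bR\ln|\phi(h_0+1+iy)|\,(1+y^2)^{-1}dy>-\infty$. Hence $g(\cdot,t)=0$ for every $t$.

Part c). On $|h|>h_0n$, the function $\phi_n$ is a power series in $1/h$ whose $j$th coefficient is bounded by $C\theta^n(h_0n)^j$. Put $x:=h_0n/|h|$. If $x\leq\frac12$, the remainder after $k$ terms is at most $2C\theta^nx^k$. If $x>\frac12$ and $\re h>h_0$, it is at most $C\theta^n(1+\sum_{j<k}x^j)\leq3C\theta^n(2x)^k$. Choosing $\eta>0$ with $\theta e^\eta<1$ and using $n^k\leq k!\,\eta^{-k}e^{\eta n}$, we get
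\[
\rho_k\Big(\sum_n\phi_n\Big)\leq3C(2h_0)^k\sum_n\theta^nn^k\leq C'(2h_0/\eta)^kk!.
\]

Part d). Choose $\delta$ so that $\hat g_0$ has no zeros in $0<|t|\leq\delta$. After increasing $h_0$, we have $|g/\hat g_0-1|\leq\frac12$ on the circle $|t|=\delta$. By Rouch\'e's theorem, the number of zeros inside the circle is constant. The argument of a), with suprema taken over the circle, shows that $\partial_tg/g$ satisfies estimates of the form \eqref{eq:G} there. Hence the power sums of the zeros,
\[
\frac1{2\pi i}\oint_{|t|=\delta}t^j\,\frac{\partial_tg(h,t)}{g(h,t)}\,dt,
\]
belong to $\cG$; they are real for real $h$ by conjugation symmetry. Newton's identities complete the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BPS24} N. B\"auerle, M. Pitera, and \L. Stettner, \emph{Blackwell optimality and policy stability for long-run risk-sensitive stochastic control}, SIAM J. Control Optim., 62 (2024).
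\bibitem{BPS} N. B\"auerle, M. Pitera, and \L. Stettner, \emph{Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control}, arXiv:2601.06998 (2026).
\bibitem{Bla} D. Blackwell, \emph{Discrete dynamic programming}, Ann. Math. Statist., 33 (1962).
\bibitem{CS} K.-J. Chung and M. J. Sobel, \emph{Discounted MDP's: distribution functions and exponential utility maximization}, SIAM J. Control Optim., 25 (1987).
\bibitem{vdD} L. van den Dries, \emph{Analytic Hardy fields and exponential curves in the real plane}, Amer. J. Math., 106 (1984).
\bibitem{FH} E. A. Feinberg and G. He, \emph{Properties of turnpike functions for discounted finite MDPs}, arXiv:2502.05375 (2025).
\bibitem{FS} A. Fruchard and R. Sch\"afke, \emph{Analytic solutions of difference equations with small step size}, J. Difference Equ. Appl., 7 (2001).
\bibitem{HM} R. A. Howard and J. E. Matheson, \emph{Risk-sensitive Markov decision processes}, Management Sci., 18 (1972).
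\bibitem{Jaq72} S. C. Jaquette, \emph{Markov decision processes with a new optimality criterion: small interest rates}, Ann. Math. Statist., 43 (1972).
\bibitem{Jaq73} S. C. Jaquette, \emph{Markov decision processes with a new optimality criterion: discrete time}, Ann. Statist., 1 (1973).
\bibitem{Jaq76} S. C. Jaquette, \emph{A utility criterion for Markov decision processes}, Management Sci., 23 (1976).
\bibitem{Kho} A. G. Khovanskii, \emph{Fewnomials}, American Mathematical Society, 1991.
\bibitem{PS} M. Pitera and \L. Stettner, \emph{Blackwell optimality in risk-sensitive stochastic control}, arXiv:2601.13136 (2026).
\bibitem{Ros} M. Rosenlicht, \emph{Hardy fields}, J. Math. Anal. Appl., 93 (1983).
\bibitem{Sma} R. D. Smallwood, \emph{Optimum policy regions for Markov processes with discounting}, Oper. Res., 14 (1966).
\bibitem{Sok} A. D. Sokal, \emph{An improvement of Watson's theorem on Borel summability}, J. Math. Phys., 21 (1980).
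\end{thebibliography}
\end{document}
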